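\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title[The continuous-time limit of Q-learning]{Relaxed Controls as the Continuous-Time Limit of Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relaxed controls describe a given mixed policy sampled at high frequency. This does not tell us what a learning algorithm computes at such a frequency, and Q-learning is known to behave badly there. We identify its continuous-time limit. The algorithm is run along a single trajectory of a Markov chain approximation, with time step $h$, of a nondegenerate diffusion whose drift and volatility are both controlled. The learning rate $\eta$ is constant during the run and polynomially small in $h$. If $\eta/h\to\kappa<\infty$, the steady state converges uniformly to the solution of the Hamilton--Jacobi--Bellman equation of a new relaxed control problem, in which the controller has a fictitious extra drift of size $\sqrt\kappa$. If $\eta/h\to\infty$, it collapses to an explicit constant. When only the drift is controlled and exploration is uniform, the limit is a Gaussian counterpart of the entropy-regularized equation, with a temperature proportional to the gradient of the solution. In that case, the pure policy read from the table converges to a relaxed control which charges every action.
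\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Reinforcement learning (RL) algorithms are designed for Markov decision processes (MDPs) in discrete time, but they are routinely applied to systems which evolve continuously and are observed with a small time step $h$. Wang, Zariphopoulou and Zhou \cite{WZZ} proposed to model this situation with relaxed controls, and to account for exploration by adding an entropy term to the cost. The first half of this proposal now rests on limit theorems. Carmona and Lauri\`ere \cite{CL} proved that, when only the drift is controlled, a mixed policy sampled on a fine grid produces trajectories which converge strongly to those of the relaxed model. Convergence in law with a controlled volatility is established in \cite{BT,JOZ}. In all these results, the policy is given in advance.

A second question is singled out in \cite{CL} and left open: what becomes of the learning algorithms themselves as $h\to0$? The basic case is Q-learning \cite{WD}. Baird \cite{Baird} and Tallec, Blier and Ollivier \cite{TBO} observed that the Q-function depends on the action only at order $h$, so that small errors can erase this dependence and make the method collapse. Later work avoids the difficulty, either by changing the algorithm \cite{JZ,YZYZ}, or by letting the learning rate vanish before the time step \cite{BK,BKPY}. For a fixed MDP, it has been known since \cite{TS} that optimizing over noisy estimates creates a bias, and this bias makes the sample complexity of Q-learning suboptimal \cite{LCCWC}. The work closest to ours is \cite{ZHCX}, where the steady-state bias at learning rate $\eta$ is shown to be of order $\sqrt\eta$ when optimal actions are tied. As $h\to0$, however, all actions become nearly tied at every state, while the number of states and the effective horizon diverge. We know of no published identification of the resulting limit.

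Our objective is to find this limit. We consider the tabular algorithm of Watkins, fed by one trajectory whose actions are sampled from a mixed policy as in \cite{CL}. Theorem \ref{th:main} shows that its steady state is governed by the ratio $\kappa=\eta/h$. For bounded $\kappa$, it is within a power of $h$ of the solution of a deterministic Hamilton--Jacobi--Bellman (HJB) equation. When only the drift is controlled and actions are explored uniformly, this equation is
\begin{equation}\label{fo:intro}
\beta v=\tfrac12\operatorname{tr}(\sigma\sigma^*\nabla^2v)+\EE\min_{a\in A}\Bigl\{f(x,a)+b(x,a)\cdot\nabla v+\sqrt{\kappa/2}\,|\sigma^*\nabla v|\,G_a\Bigr\},
\end{equation}
where the $G_a$ are independent standard Gaussian variables. With Gumbel variables and a constant coefficient in front of them, \eqref{fo:intro} would be the entropy-regularized equation of \cite{WZZ}. Here no regularization was added: it is produced by the algorithm. When the volatility is controlled, the Hamiltonian is given by the growth rate of an infinite system of interacting diffusions. When $\kappa\to\infty$, the table converges to $\min f/\beta$, as if the best state could be reached at once and never left. Finally, in the setting of \eqref{fo:intro}, Theorem \ref{th:policy} shows that the state driven by the learned greedy policy converges to the relaxed dynamics of \cite{CL}, for an explicit relaxed control. So relaxed controls also arise as limits of the \emph{pure} policies which Q-learning returns.

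The proof treats Q-learning as a monotone scheme in the sense of \cite{BS}, with a division of time into epochs as in \cite{Tsi}. Its consistency is a problem of stochastic homogenization, in the spirit of \cite{CSW}. We solve it by combining concentration with approximate additivity, an idea from first-passage percolation \cite{Kesten}. The convergence of the policies uses an energy identity related to \cite{TVR}, and the last-exit trees of \cite{AT}.

The paper is organized as follows. Section \ref{se:model} presents the model and the algorithm. Section \ref{se:cell} constructs the limiting Hamiltonian. Section \ref{se:main} proves the convergence of the table, and Section \ref{se:policy} that of the greedy policy. Section \ref{se:open} discusses what these results do not cover.

\section{\textbf{Q-Learning in Near Continuous Time}}\label{se:model}

\subsection{A Controlled Diffusion and its MDP}
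The state space is the torus $\TT^d=\RR^d/\ZZ^d$, the action set $A$ is finite with at least two elements, $f(x,a)$ is a running cost, and $\beta>0$ is a discount rate. We use a Markov chain approximation in the sense of \cite{KD}. For a large integer $N$, let
\[
\eps=1/N,\qquad h=\eps^2,\qquad\gamma=1-\beta h,\qquad S_h=\eps\ZZ^d/\ZZ^d .
\]
Let $\cJ\subset\ZZ^d$ be a finite set containing $0$ and its $2d$ nearest neighbors, and let $\varrho=\max_{e\in\cJ}|e|$. Under action $a$, the state moves from $x\in S_h$ to $x+\eps e$ with probability
\[
P_h(x,a,e)=P(x,a,e)+\eps P'(x,a,e),\qquad e\in\cJ .
\]
Throughout the paper, $P$, $P'$ and $f$ are Lipschitz in $x$, and
\[
P>0,\qquad\sum_eP(x,a,e)=1,\qquad\sum_eP'(x,a,e)=0,\qquad\sum_ee\,P(x,a,e)=0 .
\]
The drift and the volatility are defined by $b=\sum_ee\,P'$ and $\sigma\sigma^*=\sum_eee^*P$. Every Lipschitz, uniformly elliptic model is of this form after a change of time unit, by the decomposition of \cite{MW}. For $\phi\in C^2(\TT^d)$, we define $H[\phi](x)\in\RR^A$ by
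\[
H_a[\phi](x)=f(x,a)+b(x,a)\cdot\nabla\phi(x)+\tfrac12\operatorname{tr}\bigl(\sigma\sigma^*(x,a)\nabla^2\phi(x)\bigr).
\]
The value function $v_0$ of the continuous-time problem, with pure or relaxed controls, solves $\beta v_0=\min_aH_a[v_0]$.

\subsection{Learning from a Mixed Policy}
The data come from a Lipschitz mixed policy $\nu:\TT^d\to\cP(A)$ which charges every action:
\[
a_n\sim\nu(X_n,\cdot),\qquad e_n\sim P_h(X_n,a_n,\cdot),\qquad X_{n+1}=X_n+\eps e_n .
\]
Given a table $Q_n:S_h\times A\to\RR$, let $V_n=\min_aQ_n(\cdot,a)$. At step $n$, Q-learning changes one entry:
\begin{equation}\label{fo:Q}
Q_{n+1}(X_n,a_n)=(1-\eta)Q_n(X_n,a_n)+\eta\bigl[hf(X_n,a_n)+\gamma V_n(X_{n+1})\bigr].
\end{equation}
We assume that, for some fixed $\theta\in(0,1)$, the learning rate $\eta=\eta(h)$ satisfies
\begin{equation}\label{fo:eta}
h^{1/\theta}\le\eta\le h^\theta .
\end{equation}

The update preserves the order between tables, as well as the bounds $Q\ge m$ for $m\le\min f/\beta$ and $Q\le M$ for $M\ge\max f/\beta$. Once every entry has been updated, the uniform distance between two tables has been multiplied by at most $1-\eta\beta h$. The chain $(X_n)$ is irreducible and aperiodic. We call $\mu_h$ its invariant law, and we take $(X_n,a_n,e_n)_{n\in\ZZ}$ stationary. Starting \eqref{fo:Q} further and further in the past then produces a stationary sequence $(Q_n)_{n\in\ZZ}$, with values in $[\min f/\beta,\max f/\beta]$. We call $Q^h=Q_0$ the \emph{steady state}. From any initial state and table, the algorithm converges in law to $Q^h$.

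We always take $h$ small, and $\lambda>0$ is a lower bound for $\nu$, $P$ and $P_h$. The positive constants $c$ and $C$ do not depend on $h$ and may change from line to line. Events have \emph{overwhelming probability} if their complements have probability $O(h^m)$ for every $m$, uniformly in the parameters involved. This property survives the intersection of polynomially many events.

\subsection{What Should the Limit Look Like?}
Let $\phi\in C^{2,\alpha}(\TT^d)$ and write $Q_n=\phi+h\zeta_n$. An underline will denote the minimum over the action. With $(y,a,e)=(X_n,a_n,e_n)$, the update becomes
\begin{equation}\label{fo:zeta}
\zeta_{n+1}(y,a)=\zeta_n(y,a)+\eta\bigl[\Gamma(y,a,e)+\gamma\underline\zeta_n(y+\eps e)-\zeta_n(y,a)\bigr],
\end{equation}
where $\Gamma(y,a,e)=f(y,a)+(\gamma\phi(y+\eps e)-\phi(y))/h$. If $\bar\Gamma(y,a)$ is the mean of $\Gamma$ under $P_h(y,a,\cdot)$, Taylor's formula gives
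\begin{equation}\label{fo:Gamma}
\begin{split}
\bar\Gamma(y,a)&=H_a[\phi](y)-\beta\phi(y)+O(\eps^\alpha),\\
\sqrt\eta\,(\Gamma-\bar\Gamma)&=\sqrt{\eta/h}\;\nabla\phi(y)\cdot e+O(\sqrt\eta).
\end{split}
\end{equation}
So over $1/\eta$ visits to a state, each entry receives a signal of order one and a nearly Gaussian noise of order $\sqrt{\eta/h}$. This suggests that, near a point $x$, the field $\zeta$ behaves like a system of diffusions indexed by $\ZZ^d\times A$, and that $\phi$ can be the steady state only if this system drifts neither up nor down. The next two sections prove this.

\section{\textbf{The Hamiltonian Created by the Sampling Noise}}\label{se:cell}

\subsection{A Lattice System}
Fix $x\in\TT^d$ and write $\nu_a=\nu(x,a)$ and $P_a=P(x,a,\cdot)$. For $\xi:\ZZ^d\times A\to\RR$ and $T\ge1$, set
\[
\cA\xi(z,a)=\nu_a\Bigl(\sum_eP_a(e)\underline\xi(z+e)-\xi(z,a)\Bigr),\qquad\|\xi\|_T=\sup_{z,a}\exp(-|z|/T)\,|\xi(z,a)| .
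\]
The map $\cA$ is Lipschitz for these norms. Hence, for every measurable \emph{forcing} $(g_t)$ which is locally bounded in them, Picard iteration gives a unique locally bounded solution $\xi=\xi[g]$ of
\begin{equation}\label{fo:system}
\xi_t=g_t+\int_0^t\cA\xi_u\,du .
\end{equation}

\begin{lemma}\label{le:stab}
Let $r=g'-g$ and $D=\xi[g']-\xi[g]$.
\begin{enumerate}
\item[(a)] $\sup_{t\le T}\|D_t\|_T\le CT\sup_{t\le T}\|r_t\|_T$.
\item[(b)] If $r_t=r_0+\int_0^t\dot r_u\,du$, then $D_t=U_{t,0}r_0+\int_0^tU_{t,u}\dot r_u\,du$, where the $U_{t,u}$ are stochastic matrices with norm at most $C$ for $\|\cdot\|_T$ when $u\le t\le T$.
\item[(c)] The map $g\mapsto\xi[g]$ is concave and positively homogeneous.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference of the two minima at a site $z$ is a convex combination of the numbers $D_t(z,a)$, with weights which can be chosen measurably. As $\nu_a\le1$, we get $D_t=r_t+\int_0^t(\Pi_u-1)D_u\,du$, where $\Pi_u$ is a stochastic matrix which moves $z$ by at most $\varrho$. Its norm is at most $\exp(\varrho/T)$. By its series expansion, the propagator $U_{t,u}$ of $\Pi_t-1$ is stochastic, with norm at most $\exp\{(t-u)(\exp(\varrho/T)-1)\}\le C$. Variation of constants gives (b). It also gives $D_t=r_t+\int_0^tU_{t,u}(\Pi_u-1)r_u\,du$, which implies (a). Since $\cA$ is concave, a convex combination of solutions solves \eqref{fo:system} with the combined forcing minus the integral of a nonnegative term. So concavity follows from (b). Homogeneity is clear.
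\end{proof}

Let now $H,s\in\RR^A$ and $\Theta=|H|+|s|$. Let $B^{z,a}$ be independent Brownian motions, and let $\xi=\xi[g]$ for
\begin{equation}\label{fo:forcing}
g_t(z,a)=\nu_aH_a\,t+\sqrt{\nu_a}\,s_aB_t^{z,a}.
\end{equation}

\begin{proposition}\label{pr:speed}
There is a number $\Lambda(x,H,s)$ such that, for $T\ge1$ and $t,r>0$,
\begin{equation}\label{fo:speed}
\begin{gathered}
|\EE\xi_T(z,a)-T\Lambda|\le C\Theta T^{2/3},\\
\PP\bigl(|\xi_t(z,a)-\EE\xi_t(z,a)|>r|s|\sqrt t\,\bigr)\le2\exp(-r^2/2).
\end{gathered}
\end{equation}
The function $\Lambda$ is concave and positively homogeneous in $(H,s)$, it is even in each $s_a$, and $|\Lambda|\le C\Theta$. Moreover,
\begin{gather}
\min_a\nu_a(H'_a-H_a)\le\Lambda(x,H',s)-\Lambda(x,H,s)\le\max_a\nu_a(H'_a-H_a),\label{fo:mono}\\
|\Lambda(x,H,s)-\Lambda(y,H,s)|\le C\Theta|x-y|^{1/7}.\label{fo:holder}
\end{gather}
\end{proposition}

\begin{proof}
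\textbf{Step 1: Fluctuations.} By Lemma \ref{le:stab}(b), a shift of $(B^{z,a})$ of Cameron--Martin norm one changes $\xi_t(z,a)$ by at most $|s|\sqrt t$. Gaussian concentration \cite[Section 4.5]{Bog} gives the second bound in \eqref{fo:speed}. By translation invariance, $m_t(a)=\EE\xi_t(z,a)$ does not depend on $z$, and
\begin{equation}\label{fo:mean}
\dot m_t(a)=\nu_a\bigl(H_a+\EE\underline\xi_t(0)-m_t(a)\bigr).
\end{equation}
By concentration, $|\EE\underline\xi_t(0)-\min_am_t(a)|\le C|s|\sqrt t$. So $\omega_t=\max_am_t(a)-\min_am_t(a)$ satisfies $\dot\omega_t\le C\Theta(1+\sqrt t)-\lambda\omega_t$ almost everywhere, and $\omega_t\le C\Theta(1+\sqrt t)$. For $r\ge1$, a union bound gives
\[
\PP\bigl(\|\xi_t-\EE\xi_t\|_T>r|s|\sqrt t\,\bigr)\le CT^d\exp(-r^2/2).
\]
Fix an action $a_0$ and write $m_t=m_t(a_0)$. We have obtained
\begin{equation}\label{fo:flat}
\EE\|\xi_t-m_t\|_T\le C\Theta T^{2/3},\qquad t\le T .
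\end{equation}

\textbf{Step 2: Approximate additivity.} After time $t$, compare $\xi$ with the solution driven by the same noise and started from the constant $m_t$. Since $\cA$ is unchanged by the addition of constants, Lemma \ref{le:stab}(b) and \eqref{fo:flat} give
\[
|m_{t+t'}-m_t-m_{t'}|\le C\Theta(t+t')^{2/3},\qquad t+t'\ge1 .
\]
It follows by induction on the integer $j$ that $|m_{jt}-jm_t|\le5C\Theta t^{2/3}(j-j^{2/3})$ for $t\ge1$. Indeed, any $j\ge2$ is a sum $j_1+j_2$ with $j_i\ge j/3$, and then $j_1^{2/3}+j_2^{2/3}\ge\frac65j^{2/3}$. Writing $T=jt+t'$ with $0\le t'<t$, we find
\[
\limsup_{T\to\infty}|m_T/T-m_t/t|\le C\Theta t^{-1/3}.
\]
Hence $m_T/T$ has a limit $\Lambda$, which satisfies \eqref{fo:speed}. The case $t=1$ and Lemma \ref{le:stab}(a) give $|\Lambda|\le C\Theta$.

\textbf{Step 3: Dependence on the parameters.} Concavity, homogeneity and \eqref{fo:mono} follow from Lemma \ref{le:stab}, and evenness from the symmetry of Brownian motion. The solution $\xi^y$ attached to the point $y$ solves the equation attached to $x$, with forcing $g^y+\int_0^\cdot(\cA^y-\cA^x)\xi^y_u\,du$. Both operators ignore constants, so \eqref{fo:flat} shows that the supremum over $[0,T]$ of the distance from this forcing to $g^x$ has expectation at most $C\Theta T^2|x-y|$. By Lemma \ref{le:stab}(a) and \eqref{fo:speed}, the left side of \eqref{fo:holder} is at most $C\Theta(T^{-1/3}+T^2|x-y|)$. We optimize over $T\ge1$.
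\end{proof}

\subsection{The Limit Equation}
For $p\in\RR^d$, let $s_a(x,p)=|\sigma^*(x,a)p|$. By \eqref{fo:mono}, there is a unique number $\Phi=\Phi(x,H,p)$ such that
\begin{equation}\label{fo:Phi}
\Lambda\bigl(x,H-\Phi,s(x,p)\bigr)=0 ,
\end{equation}
where $\Phi$ is subtracted from each coordinate of $H$.

\begin{proposition}\label{pr:Phi}
There are uniformly bounded compact convex sets $K(x)\subset\cP(A)\times\RR^d$, symmetric in the second variable, such that
\begin{equation}\label{fo:K}
\Phi(x,H,p)=\min_{(\pi,u)\in K(x)}\{\pi\cdot H+u\cdot p\}.
\end{equation}
We have $|\Phi(x,H,p)-\Phi(y,H,p)|\le C(|H|+|p|)|x-y|^{1/7}$. Finally, $\Phi(x,H,0)=\min_aH_a$, and $\Phi(x,H,p)<\min_aH_a$ if $p\ne0$.
\end{proposition}

\begin{proof}
Being concave and even, $\Lambda$ is nonincreasing in each $s_a\ge0$. So $\Lambda(x,H,s(x,p))$ is concave in $(H,p)$, and $\Phi$ has a convex hypograph. It is also positively homogeneous, even in $p$, nondecreasing in $H$, bounded by $C(|H|+|p|)$, and it commutes with the addition of constants to $H$. Convex duality gives \eqref{fo:K}. A concave homogeneous function bounded by $C\Theta$ is Lipschitz, so the continuity in $x$ follows from \eqref{fo:mono} and \eqref{fo:holder}.

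For the last statement, we may assume that $\min_aH_a=H_{a_0}=0$. Start the system from $\xi_0(z,a)=H_a$, which does not affect its growth rate. If $p=0$, the solution is constant in time, and $\Lambda=0$.

Let $p\ne0$, so that every $s_a$ is positive. Concavity and the symmetry of the noise give $\EE\xi_t\le H$. Hence $\EE\underline\xi_t(0)\le0$, with equality only if $a_0$ almost surely minimizes $\xi_t(0,\cdot)$. This fails at $t=1/8$. Indeed, take $a\ne a_0$ and add $-8Lt$ to the coordinate $(0,a)$ of the forcing. In the notation of Lemma \ref{le:stab}, up to time $1/8$ we have $|D_t|\le L$, and therefore $|D_t-r_t|\le L/4$. So $\xi_{1/8}(0,a)-\xi_{1/8}(0,a_0)$ decreases by at least $L/2$. For large $L$, it becomes negative with positive probability. By the Cameron--Martin theorem, it was already negative with positive probability.

Thus $\EE\underline\xi_t(0)<0$ near $t=1/8$, and \eqref{fo:mean} gives $\EE\xi_1\le H-\delta$ for some $\delta>0$. The solution is a concave nondecreasing function of its initial condition, and it commutes with constants. By Jensen's inequality and the independence of the Brownian increments, $\EE\xi_j\le H-j\delta$ for all integers $j\ge1$. Hence $\Lambda<0$ and $\Phi<0$.
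\end{proof}

For $\kappa\ge0$, our limit equation is
\begin{equation}\label{fo:HJB}
\beta v=\Phi\bigl(x,H[v],\sqrt\kappa\,\nabla v\bigr)\qquad\text{on }\TT^d .
\end{equation}
Let $\tilde b$, $\tilde f$ and $\mathfrak a$ denote the averages of $b$, $f$ and $\sigma\sigma^*$ under $\pi\in\cP(A)$. By \eqref{fo:K}, equation \eqref{fo:HJB} is the HJB equation of the relaxed control problem with running cost $\tilde f$ and dynamics
\[
dX_t=\bigl[\tilde b(X_t,\pi_t)+\sqrt\kappa\,u_t\bigr]dt+\mathfrak a(X_t,\pi_t)^{1/2}dW_t,\qquad(\pi_t,u_t)\in K(X_t).
\]
The drift $u_t$ does not exist in the physical system. It comes from preferring the actions whose recent samples happened to point in a good direction.

We use the following form of the Evans--Krylov--Safonov theory \cite{Saf,CC}. Let $F(x,p,M)$ be uniformly elliptic, concave and Lipschitz in $(p,M)$, and assume that $|F(x,p,M)-F(y,p,M)|\le C|x-y|^{\alpha_0}(1+|p|+|M|)$ for some $\alpha_0>0$. Then $\beta v=F(x,\nabla v,\nabla^2v)$ has a unique solution in $C^{2,\alpha}(\TT^d)$. The exponent $\alpha>0$ and a bound on the norm depend only on $d$, $\beta$, $\sup|F(\cdot,0,0)|$ and the constants in these assumptions. By Proposition \ref{pr:Phi}, equation \eqref{fo:HJB} therefore has a unique solution $v_\kappa$, which is bounded in $C^{2,\alpha}$ for bounded $\kappa$.

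\begin{proposition}\label{pr:strict}
The map $\kappa\mapsto v_\kappa$ is continuous for the uniform norm, and $v_\kappa\ge\min f/\beta$. If $\underline f=\min_af(\cdot,a)$ is not constant, then $\kappa\mapsto v_\kappa(x)$ is strictly decreasing for every $x$.
\end{proposition}

\begin{proof}
The first two claims follow from the maximum principle and the bound on $\nabla v_\kappa$. For $p\ne0$, the concave function $t\mapsto\Phi(x,H,tp)$ has a strict maximum at $0$, so it is strictly decreasing for $t\ge0$. Hence, if $\kappa<\kappa'$, then $v_\kappa$ is a supersolution of the equation for $v_{\kappa'}$, and it is strict wherever $\nabla v_\kappa\ne0$. Thus $v_\kappa\ge v_{\kappa'}$. By \eqref{fo:K}, the difference is a supersolution of a linear uniformly elliptic equation with bounded coefficients. If it vanishes somewhere, it vanishes everywhere by the strong maximum principle. Then $\nabla v_\kappa\equiv0$, and $\underline f=\beta v_\kappa$ is constant.
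\end{proof}

\section{\textbf{Relaxed Control Problems as Limits of Q-Learning}}\label{se:main}

In this section, both the drift and the volatility may be controlled.

\begin{theorem}\label{th:main}
Let $Q^h$ be the steady state of \eqref{fo:Q}, with a learning rate satisfying \eqref{fo:eta}.
\begin{enumerate}
\item[(i)] If $\eta/h$ stays bounded, there is $c>0$ such that, with overwhelming probability,
\[
\max_{x\in S_h,\,a\in A}\bigl|Q^h(x,a)-v_{\eta/h}(x)\bigr|\le h^c .
\]
\item[(ii)] If $\eta/h\to\infty$, then $\max_{x,a}|Q^h(x,a)-\min f/\beta|\to0$ in probability.
\end{enumerate}
\end{theorem}

Together with Proposition \ref{pr:strict}, this shows that the bias is present in every nontrivial model.

\begin{corollary}
Assume that $\underline f$ is not constant and that $\eta/h\to\kappa\in[0,\infty]$. Then $Q^h$ converges uniformly in probability. The limit is the value function $v_0$ if $\kappa=0$. Otherwise it is strictly smaller than $v_0$ at every point.
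\end{corollary}

\subsection{How the Trajectory Visits Nearby States}
Since the updates are asynchronous, we first need to know that nearby states are visited equally often. Let $\PP_y$ be the law of the chain started at $y$, let $\tau_x$ be the hitting time of $x$, and let $\tau_y^+$ be the return time to $y$.

\begin{lemma}\label{le:chain}
There is a constant $C_0$ such that, for distinct $x,y\in S_h$ and $R=2+|x-y|/\eps$,
\begin{equation}\label{fo:hit}
\PP_y(\tau_x\le R^{C_0})\ge R^{-C_0},\qquad\PP_y(\tau_x<\tau_y^+)\ge R^{-2C_0}.
\end{equation}
Moreover, $|\mu_h(x+\eps e)/\mu_h(x)-1|\le C\eps^{1/20}$ for $e\in\cJ$.
\end{lemma}

\begin{proof}
Lift $(X_n-x)/\eps$ to $\ZZ^d$, starting from a point of norm $r=|x-y|/\eps$. The steps have mean $O(\eps)$, and their second moment matrix is at least $\lambda I$. For $\psi(z)=|z|^{-k}$ and $|z|\ge2\varrho$, Taylor's formula shows that the mean increment of $\psi$ is at least
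\[
k|z|^{-k-2}\Bigl[\tfrac12\bigl((k+2)\lambda-\varrho^2\bigr)-C\eps|z|-C_k/|z|\Bigr].
\]
We choose $k$, and then $r_0\ge2\varrho$, so that this exceeds $|z|^{-k-2}$ for $r_0\le|z|\le\sqrt d/\eps$. If $r>r_0$, stop the walk when it leaves $\{r_0<|z|<2r\}$. By optional stopping, it leaves on the inner side with probability at least $r^{-k}/2$, and the mean exit time is at most $(2r)^{k+2}$. From $\{|z|\le r_0\}$, the walk reaches $0$ within $dr_0$ steps with probability at least $c$. Markov's inequality now gives the first bound in \eqref{fo:hit}. The second follows, because decomposing at the last visit to $y$ gives $\PP_y(\tau_x\le n)\le n\,\PP_y(\tau_x<\tau_y^+)$.

Let $u(z)=\mu_h(x+\eps z)/\mu_h(x)$ and $q(e)=\sum_a\nu(x,a)P(x,a,e)$. At $x+\eps z$, the step $e$ has probability $q(e)(1+O(\eps(1+|z|)))$. Iterating the invariance of $\mu_h$, we get
\begin{equation}\label{fo:inv}
u(z)=\exp\bigl(O(\eps n^2)\bigr)\sum_wu(w)\,q^{*n}(z-w),\qquad|z|\le\varrho,\quad n\le2\eps^{-1/2}.
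\end{equation}
The law $q$ is centered and aperiodic. For large $n$, the local central limit theorem \cite[Chapter 2]{LL} gives
\[
q^{*n}(w)\ge cn^{-d/2}\quad\text{if }|w|\le\sqrt n,\qquad|q^{*n}(w+e)-q^{*n}(w)|\le Cn^{-(d+1)/2},
\]
with constants depending only on $\cJ$ and $\lambda$. The first bound and \eqref{fo:inv} at $z=0$ show that $\sum_{|w|\le r}u(w)\le Cr^d$ for $1\le r\le\eps^{-1/4}$. Now take $n=\lfloor\eps^{-1/5}\rfloor$ and subtract \eqref{fo:inv} at $z=0$ from \eqref{fo:inv} at $z=e$. We use the second bound for $|w|\le n^{1/2+1/(4d)}$, and Hoeffding's inequality for the other terms. This gives
\[
|u(e)-1|\le C\eps n^2+Cn^{-1/4}+Cn^d\exp(-cn^{1/(2d)})\le C\eps^{1/20}.\qedhere
\]
\end{proof}

\subsection{The Effect of One Block of Updates}
Fix $\alpha\in(0,1)$ and $M>0$. We call $\phi$ a \emph{test function} if
\begin{equation}\label{fo:test}
\|\phi\|_\infty+\bigl(1+\sqrt{\eta/h}\bigr)\|\nabla\phi\|_{C^{1,\alpha}}\le M .
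\end{equation}
For a small exponent $\iota>0$, we set $k=\lceil h^{-\iota}/\eta\rceil$ and $T=k\eta$.

\begin{proposition}\label{pr:block}
The following holds if $\iota$ is small enough. Start the chain at $x$, and let $0=n_0<n_1<\cdots$ be its visits to $x$. Let $Q_n^\phi$ be the tables obtained from $Q_0^\phi(y,a)=\phi(y)$, where $\phi$ is a test function. Set $H=H[\phi](x)-\beta\phi(x)$ and $s=s(x,\sqrt{\eta/h}\,\nabla\phi(x))$. Then, with overwhelming probability, uniformly in $x$ and $\phi$,
\[
\max_a\bigl|Q^\phi_{n_k}(x,a)-\phi(x)-hT\,\Lambda(x,H,s)\bigr|\le ChT^{2/3}.
\]
\end{proposition}

\begin{proof}
We say that a deterministic quantity is \emph{small} if it is at most $CT^{C_1}h^{c_1}$, with exponents $C_1,c_1>0$ which do not depend on $\iota$. Finitely many small quantities occur, and we choose $\iota$ so that they all tend to $0$. We identify $z\in\ZZ^d$ with the state $x+\eps z$, and we call $\{|z|\le T^2\}$ the \emph{window}. Its points are distinct states. We measure time by the visits to $x$, setting $t(n)=j\eta$ for $n_j\le n<n_{j+1}$, and $n(t)=n_{\lfloor t/\eta\rfloor}$.

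\textbf{Step 1: Counting the updates.} Let $N_n(z,a,e)$ be the number of steps before time $n$ made from $z$ with action $a$ and jump $e$. The contributions of the successive excursions from $x$ are i.i.d. With $y=x+\eps z$ in the window, their mean is
\[
\frac{\mu_h(y)}{\mu_h(x)}\,\nu(y,a)P_h(y,a,e)=\nu_aP_a(e)+O(T^2\eps^{1/20}),
\]
by Lemma \ref{le:chain}. By \eqref{fo:hit}, they have geometric tails with parameter at least $cT^{-4C_0}$. Bernstein's inequality and a union bound show that, with overwhelming probability,
\begin{equation}\label{fo:count}
|\eta N_n(z,a,e)-\nu_aP_a(e)\,t(n)|\le\delta_1
\end{equation}
for all $n\le n_k$, all $z$ in the window, and all $a,e$. Here $\delta_1=CT^C(\sqrt\eta+\eps^{1/20})$ is small, and $\delta_1\ge\eta+h$.

\textbf{Step 2: Replacing the noise.} Let $F_n(z,a)$ be the sum of the terms $\eta\Gamma$ received by the entry $(z,a)$ in \eqref{fo:zeta} before time $n$. The successive jumps made from $(z,a)$ are i.i.d., and these sequences are independent for distinct entries. Let $\chi_1,\chi_2,\dots$ be the corresponding values of $\sqrt\eta(\Gamma-\bar\Gamma)$. By \eqref{fo:Gamma} and \eqref{fo:test}, they are centered and bounded. In the window, their standard deviation $\varsigma$ differs from $s_a$, and $\bar\Gamma$ differs from $H_a$, by small quantities.

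Skorokhod's embedding provides, on an extension of the probability space, a Brownian motion $W^{z,a}$ such that, with overwhelming probability,
\[
\max_{m\le2k}\Bigl|\sqrt\eta\sum_{j\le m}\chi_j-\varsigma W^{z,a}_{\eta m}\Bigr|\le\sqrt\eta\,k^{1/3}=T^{1/3}\eta^{1/6}.
\]
Indeed, the embedding times have increments with uniform exponential tails, so they stay within $k^{0.55}$ of their means, and one concludes with the Brownian modulus of continuity. We embed the different sequences independently, and we take further independent Brownian motions outside the window. Define $g$ by \eqref{fo:forcing} with $B^{z,a}_t=\nu_a^{-1/2}W^{z,a}_{\nu_at}$. With overwhelming probability,
\begin{equation}\label{fo:modulus}
|W_t^{z,a}-W_u^{z,a}|\le(T+|z|)\,|t-u|^{1/3}\qquad\text{for all }z,\ a\text{ and }t,u\le2T .
\end{equation}
Together with \eqref{fo:count}, these bounds give a small $\delta_2$ such that
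\begin{equation}\label{fo:noise}
|F_n(z,a)-g_{t(n)}(z,a)|\le\delta_2,\qquad n\le n_k,\quad|z|\le T^2 .
\end{equation}
The next step is pathwise, so the dependence between the counts and the Brownian motions plays no role.

\textbf{Step 3: Comparison with the lattice system.} Let $\zeta_n=(Q_n^\phi-\phi)/h$, viewed as a periodic field on $\ZZ^d\times A$. It is bounded by $C/h$. Put
\[
Z(z)=\max\{|\zeta_n(z',a)|:\ n\le n_k,\ |z'-z|\le2\varrho,\ a\in A\},\qquad Z^*=\max_{n\le n_k}\|\zeta_n\|_T .
\]
Cut $[0,T]$ into intervals $[t_i,t_{i+1}]$ of length $\ell=\sqrt{\delta_1}$, the last one being possibly shorter. Let $|z|\le T^2-\varrho$. Between $n(t_i)$ and $n(t_{i+1})$, each site of the window is updated at most $C\ell/\eta$ times, by \eqref{fo:count}. By \eqref{fo:zeta}, \eqref{fo:modulus} and \eqref{fo:noise}, the entries of $\zeta$ within distance $\varrho$ of $z$ vary during these steps by at most
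\begin{equation}\label{fo:var}
C\ell Z(z)+\omega,\qquad\text{where }\omega=2\delta_2+CT^2\ell^{1/3}.
\end{equation}
We freeze these entries at time $n(t_i)$ and use \eqref{fo:count} again. For $t\in[t_i,t_{i+1}]$, the increment of $(\zeta-F)(z,a)$ between $n(t_i)$ and $n(t)$ is then
\[
(t-t_i)\,\cA\zeta_{n(t_i)}(z,a)+O\bigl(\ell^2Z(z)+\ell\omega\bigr).
\]
The same formula holds for $\int_{t_i}^t\cA\zeta_{n(u)}(z,a)\,du$. Define $r$ on $\ZZ^d\times A$ by
\[
\zeta_{n(t)}=g_t+r_t+\int_0^t\cA\zeta_{n(u)}\,du .
\]
Summing over the intervals, we obtain $|r_t(z,a)|\le\delta_3(1+Z(z))$ for $|z|\le T^2-\varrho$, with $\delta_3$ small. For the other $z$, we have $|r_t(z,a)|\le CT(h^{-1}+T+|z|)$, which is less than $h$ once multiplied by $\exp(-|z|/T)$. So Lemma \ref{le:stab}(a) gives, for $\xi=\xi[g]$ and a small $\delta_4$,
\[
\sup_{t\le T}\|\zeta_{n(t)}-\xi_t\|_T\le\delta_4(1+Z^*).
\]
The same lemma and \eqref{fo:modulus} give $\sup_{t\le T}\|\xi_t\|_T\le CT^3$. Using \eqref{fo:var} for the steps which are not of the form $n(t)$, we find $Z^*\le CT^3+\delta_5(1+Z^*)$ with $\delta_5$ small. Hence $Z^*\le CT^3$, and $|\zeta_{n_k}(0,a)-\xi_T(0,a)|\le1$. Finally, by \eqref{fo:speed}, $|\xi_T(0,a)-T\Lambda|\le CT^{2/3}$ with overwhelming probability.
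\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\textbf{Step 1: Barriers.} Write $\kappa=\eta/h$, and let $\phi$ be a test function such that
\begin{equation}\label{fo:super}
\beta\phi\ge\Phi\bigl(x,H[\phi],\sqrt\kappa\,\nabla\phi\bigr)\qquad\text{on }\TT^d .
\end{equation}
We claim that $Q^h\le\phi+CT^{-1/3}$ with overwhelming probability. For $\delta\ge0$, by \eqref{fo:Phi} and \eqref{fo:mono}, the growth rate attached to $\phi+\delta$ in Proposition \ref{pr:block} is at most $-\lambda\beta\delta$. Let $C_2$ be the constant of that proposition with $2M+\|f\|_\infty/\beta$ in place of $M$, and set
\[
\delta_0=M+\|f\|_\infty/\beta,\qquad\delta_{j+1}=(1-\lambda\beta hT)\delta_j+C_2hT^{2/3}.
\]
This sequence decreases, and $\delta_J\le CT^{-1/3}$ for $J=1/h$.

By \eqref{fo:hit}, there is an integer $L$, polynomial in $1/h$, such that an interval of $L$ steps contains $k$ visits to every state with overwhelming probability. Cut $[-JL,0)$ into $J$ such epochs. By the Markov property and a union bound, we may assume that this holds in every epoch, and that the conclusion of Proposition \ref{pr:block} holds for the trajectory started at each time of $[-JL,0)$ and for each function $\phi+\delta_j$, $j<J$.

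We show by induction that $Q_n\le\phi+\delta_j$ for $(j-J)L\le n\le0$. This is clear for $j=0$. Assume it for $j$, and let $(j+1-J)L\le n\le0$ and $x\in S_h$. The $k$-th most recent visit to $x$ before $n$ occurs at a time $n'\ge(j-J)L$, so $Q_{n'}\le\phi+\delta_j$. The row $x$ is updated exactly $k$ times in $[n',n)$. As the updates preserve order,
\[
Q_n(x,a)\le\phi(x)+\delta_j-\lambda\beta hT\delta_j+C_2hT^{2/3}=\phi(x)+\delta_{j+1}.
\]
This proves the claim. In the same way, the reverse of \eqref{fo:super} implies $Q^h\ge\phi-CT^{-1/3}$.

\textbf{Step 2: Bounded ratio.} In case (i), the functions $v_{\eta/h}$ satisfy \eqref{fo:test} with fixed $\alpha$ and $M$, and they satisfy \eqref{fo:super} with equality. Step 1 gives the result for any $c<\iota/3$.

\textbf{Step 3: Collapse.} We already know that $Q^h\ge\min f/\beta$. Fix $\delta>0$ and an open cube $O$ on which $\underline f\le\min f+\delta$. Choose a smooth function $w(x)=\sum_iw_i(x_i)$ on $\TT^d$ such that the critical points of $w_i$ lie in the $i$-th side of $O$. Then $\nabla w\ne0$ outside $O$. By Proposition \ref{pr:Phi} and compactness, $\Phi(x,0,\nabla w(x))\le-c_0<0$ there. Let
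\[
\phi=\frac{\min f+2\delta}\beta+\frac R{\sqrt\kappa}\,w,\qquad R=\frac{2\|f\|_\infty+1}{c_0}.
\]
As $\kappa\to\infty$, these functions satisfy \eqref{fo:test} with a fixed $M$, and we have $H[\phi]\to f$ and $\beta\phi\to\min f+2\delta$ uniformly. The right side of \eqref{fo:super} is at most $\min_aH_a[\phi]$ on $O$, and at most $\max_aH_a[\phi]-c_0R$ outside $O$. So \eqref{fo:super} holds for small $h$. Step 1 gives $Q^h\le(\min f+3\delta)/\beta$ with overwhelming probability, and $\delta$ is arbitrary. \qed

\section{\textbf{Relaxed Controls as Limits of Greedy Policies}}\label{se:policy}

The purpose of the table is to produce a policy. Suppose that learning stops at time $0$, and that the agent then uses at each state $x$ an action $a^h(x)$ which minimizes $Q^h(x,\cdot)$. Let $(\bar X_n)_{n\ge0}$ be the resulting chain, with $\bar X_0=X_0$. Theorem \ref{th:main} is not enough to describe it, since $a^h$ depends on differences of order $h$.

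We denote by $\mu$ the invariant law of the nondegenerate diffusion controlled by the relaxed policy $\nu$. It is absolutely continuous, and $\mu_h\to\mu$ weakly by the usual diffusion approximation \cite{SV}.

\begin{theorem}\label{th:policy}
Assume that $P(x,a,e)$ does not depend on $a$, and that $\nu$ is uniform. Then
\begin{equation}\label{fo:probit}
\Phi(x,H,p)=\EE\min_a\bigl\{H_a+2^{-1/2}|\sigma^*(x)p|\,G_a\bigr\},
\end{equation}
so that \eqref{fo:HJB} is equation \eqref{fo:intro}. Assume moreover that $\eta=\kappa h$ with $0<\kappa<\infty$, and that $\nabla\underline f\ne0$ almost everywhere. Then $\nabla v_\kappa\ne0$ almost everywhere. At such points, let $\pi_\kappa(x)\in\cP(A)$ be the law of the minimizer of
\[
a\mapsto f(x,a)+b(x,a)\cdot\nabla v_\kappa(x)+\sqrt{\kappa/2}\,|\sigma^*(x)\nabla v_\kappa(x)|\,G_a ,
\]
and let it be uniform elsewhere. As $h\to0$, the process $(\bar X_{\lfloor t/h\rfloor})_{t\ge0}$ converges in law to the solution of
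\begin{equation}\label{fo:relaxed}
dX_t=\tilde b\bigl(X_t,\pi_\kappa(X_t)\bigr)dt+\sigma(X_t)\,dW_t,\qquad X_0\sim\mu,
\end{equation}
and
\[
\EE\sum_{n\ge0}\gamma^nh\,f\bigl(\bar X_n,a^h(\bar X_n)\bigr)\longrightarrow\EE\int_0^\infty\exp(-\beta t)\,\tilde f\bigl(X_t,\pi_\kappa(X_t)\bigr)dt .
\]
\end{theorem}

\begin{remark}
As in the theory of discrete choice \cite{HS}, for $\tau\ge0$ one has $\EE\min_a\{H_a+\tau G_a\}=\min_\pi\{\pi\cdot H-\tau\mathcal E(\pi)\}$. Here $\mathcal E(\pi)$ is the largest value of $\EE G_{\mathbf a}$ over random actions $\mathbf a$ with law $\pi$. Like the entropy, $\mathcal E$ is concave and vanishes at the Dirac masses.
\end{remark}

\begin{remark}
Take $d=1$, $A=\{-1,1\}$, $b(x,a)=a$, a constant $\sigma$, and a cost $f(x)$. With $G$ standard Gaussian, \eqref{fo:intro} reads
\[
\beta v=f+\tfrac12\sigma^2v''-\EE\bigl|1+\tfrac12\sigma\sqrt\kappa\,G\bigr|\;|v'| .
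\]
The table is thus the value function of an agent whose speed is $\EE|1+\frac12\sigma\sqrt\kappa\,G|>1$. The greedy policy actually moves at speed $\PP(|G|<2/(\sigma\sqrt\kappa))<1$. As $\kappa$ grows, the first speed tends to infinity and the second to zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:policy}]
\textbf{Step 1: The Hamiltonian.} Here $\nu_a=\nu_0=1/|A|$ and $s_a=s_0$ do not depend on $a$. Let $\xi^0(z,a)$ be the independent Ornstein--Uhlenbeck processes
\[
d\xi^0_t(z,a)=\nu_0\bigl(H_a-\xi^0_t(z,a)\bigr)dt+\sqrt{\nu_0}\,s_0\,dB_t^{z,a},\qquad\xi_0^0=0 .
\]
The difference $\xi^1=\xi-\xi^0$ solves $\dot\xi^1(z,a)=\nu_0(\sum_eP_a(e)\underline\xi(z+e)-\xi^1(z,a))$, so it does not depend on $a$. Thus $\underline\xi=\xi^1+\underline\xi^0$, and translation invariance gives $\frac d{dt}\EE\xi^1_t=\nu_0\,\EE\underline\xi^0_t$. Letting $t\to\infty$, we find $\Lambda=\nu_0\,\EE\min_a\{H_a+2^{-1/2}s_0G_a\}$, which proves \eqref{fo:probit}.

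From now on, $v=v_\kappa$. Almost everywhere on $\{\nabla v=0\}$, we have $\nabla^2v=0$, hence $\beta v=\underline f$, hence $\nabla\underline f=0$. So this closed set is negligible, and
\begin{equation}\label{fo:crit}
\lim_{r\to0}\limsup_{h\to0}\mu_h(|\nabla v|\le r)=0 .
\end{equation}

\textbf{Step 2: A table with independent entries.} At each state $y$, list the pairs $(a,e)$ used at the visits to $y$ before time $0$, the most recent on top. We claim that the entries \emph{below the tops} of these stacks are independent, with laws $p_y(a,e)=\nu_0P_h(y,a,e)$, and that they are independent of $X_0$.

Fix a depth $J$, and consider the Markov chain formed by the position and the first $J$ entries of all the stacks. Its invariant law is unique, because the stacks eventually depend on the trajectory only. View each top as an arrow leaving its state. Call a configuration with position $x$ admissible if the tops at the states $y\ne x$ form a tree directed toward $x$. Give it as weight the product of the $p_y$ over all its entries. One step preserves admissibility. Conversely, in an admissible configuration with position $x'$, the tops form exactly one cycle, which contains $x'$. In an admissible predecessor, the position must be the state $x$ which precedes $x'$ on this cycle. Its stacks are obtained by removing the top at $x$ and adding an arbitrary bottom entry. Summing over this entry shows that the weights are invariant. Since admissibility involves only the position and the tops, the claim follows.

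Let $(\hat Q_n)$ be the stationary solution of \eqref{fo:Q} with $V_n$ replaced by $v$. Its entry $\hat Q_0(y,a)$ is the average, with weights $\eta(1-\eta)^{j}$, of the numbers $hf(y,a)+\gamma v(y+\eps e)$ over the past jumps $e$ made from $(y,a)$. Let $\check Q$ be the same average, computed without the tops. Then $|\hat Q_0-\check Q|\le C\eta\eps$. The entries of $\check Q$ are independent of each other and of $(X_n,a_n)_{n\ge0}$. By \eqref{fo:Gamma} and the Lindeberg theorem, uniformly in $y$, the variable $(\check Q(y,a)-v(y))/h$ is bounded in $L^2$ and asymptotically distributed as
\begin{equation}\label{fo:clt}
H_a[v](y)-\beta v(y)+\sqrt{\kappa/2}\,|\sigma^*(y)\nabla v(y)|\,G_a .
\end{equation}

\textbf{Step 3: Convergence of the discrete gradient.} Let $c\le1/2$ be an exponent for which Theorem \ref{th:main}(i) holds. We keep it fixed. Define
\begin{gather*}
d_n=hf(X_n,a_n)+\gamma V_n(X_{n+1})-Q_n(X_n,a_n),\\
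w_n=Q_n(X_n,a_n)-v(X_n),\qquad\Delta_n=Q_n(X_n,a_n)-V_n(X_n)\ge0 .
\end{gather*}
These variables are bounded, and they are $O(h^c)$ with overwhelming probability. The numbers $V_{n+1}(X_{n+1})$ and $V_n(X_{n+1})$ differ only if $e_n=0$, and then by at most $\eta|d_n|\le\eta(Ch+\Delta_n)$. Hence
\begin{equation}\label{fo:td}
d_n=w_{n+1}-w_n+v(X_{n+1})-v(X_n)-\Delta_{n+1}+\rho_n,\qquad|\rho_n|\le Ch+\eta\Delta_n .
\end{equation}
The stationary sequence $\sum_{y,a}Q_n(y,a)$ has increments $\eta d_n$, so $\EE d_n=0$. Taking expectations in \eqref{fo:td}, we get $\EE\Delta_n\le Ch$, and therefore $\EE\Delta_n^2\le Ch^{1+c}$.

In the same way, the stationarity of $\sum_{y,a}(Q_n(y,a)-v(y))^2$ gives
\[
2\EE[w_nd_n]=-\eta\,\EE d_n^2=O(h^{1+c}).
\]
We insert \eqref{fo:td}. By stationarity, $2\EE[w_n(w_{n+1}-w_n)]=-\EE(w_{n+1}-w_n)^2$. The increment of $v$ has conditional mean $O(h)$, and $\EE[\Delta_{n+1}+|\rho_n|]\le Ch$, so the other terms contribute $O(h^{1+c})$. Thus $\EE(w_{n+1}-w_n)^2\le Ch^{1+c}$. With $Y_n=V_n-v$, we have
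\[
|Y_n(X_{n+1})-Y_n(X_n)|\le|w_{n+1}-w_n|+C(h+\Delta_n+\Delta_{n+1}).
\]
Since every jump has conditional probability at least $\lambda$, we conclude that
\begin{equation}\label{fo:grad}
\EE\max_{e\in\cJ}|Y_n(X_n+\eps e)-Y_n(X_n)|^2\le Ch^{1+c}.
\end{equation}

\textbf{Step 4: Differences between actions.} At step $n$, the entry $(X_n,a_n)$ of $Q-\hat Q$ changes by $\eta\tilde d_n$, where
\begin{align*}
\tilde d_n&=\gamma Y_n(X_{n+1})-(Q_n-\hat Q_n)(X_n,a_n)\\
&=\gamma Y_n(X_{n+1})-Y_n(X_n)-\Delta_n+\hat Q_n(X_n,a_n)-v(X_n).
\end{align*}
By Steps 2 and 3, $\EE\tilde d_n^{\,2}\le Ch^{1+c}$. Fix $a\ne a'$, and let
\[
D_n(y)=(Q_n-\hat Q_n)(y,a)-(Q_n-\hat Q_n)(y,a'),\qquad I_n=\mathbf 1_{a_n=a}-\mathbf 1_{a_n=a'}.
\]
Given the past and $X_n=y$, the mean of $I_n\tilde d_n$ is
\[
\nu_0\Bigl[\gamma\eps\sum_e\bigl(P'(y,a,e)-P'(y,a',e)\bigr)\bigl(Y_n(y+\eps e)-Y_n(y)\bigr)-D_n(y)\Bigr].
\]
Here we used that $\nu$ is uniform and that $P$ does not depend on the action. The stationarity of $\sum_yD_n(y)^2$ gives $2\EE[D_n(X_n)I_n\tilde d_n]=-\eta\,\EE[I_n^2\tilde d_n^{\,2}]$. By \eqref{fo:grad} and the Cauchy--Schwarz inequality, it follows that
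\begin{equation}\label{fo:D}
\EE D_n(X_n)^2\le C(\eps^2+\eta)h^{1+c}\le Ch^{2+c}.
\end{equation}

We need this bound for the table frozen at time $0$. Fix $t>0$, on which constants may now depend. The function $y\mapsto|\sin\pi(y_1-x_1)|$ is Lipschitz and semiconvex. Its mean increment along the chain is therefore at least $-Ch$ everywhere, and it is at least $\lambda\eps$ at $y=x$. So, from any starting point,
\begin{equation}\label{fo:local}
\EE\,\#\{0\le n<t/h:\ X_n=x\}\le C/\eps .
\end{equation}
Now $|D_0(X_n)-D_n(X_n)|\le\eta\sum_{0\le m<n}|\tilde d_m|\mathbf 1_{X_m=X_n}$. We sum over $n$, and apply \eqref{fo:local} after time $m+1$. With \eqref{fo:D}, this gives
\begin{equation}\label{fo:frozen}
h\sum_{0\le n<t/h}\EE|D_0(X_n)|\le Ch^{1+c/2}+C\eta\,h^{(1+c)/2}/\eps=o(h).
\end{equation}

\textbf{Step 5: A law of large numbers.} Let $\check a(y)$ minimize $\check Q(y,\cdot)$. On $\{|\nabla v|\ge r\}$, the limit \eqref{fo:clt} is nondegenerate. So the law of $\check a(y)$ converges to $\pi_\kappa(y)$ uniformly on this set. Moreover, the two smallest entries of $\check Q(y,\cdot)$ are within $\delta h$ of each other with probability at most $C_r\delta+o(1)$. By \eqref{fo:frozen}, \eqref{fo:crit} and the independence of $\check Q$ and $(X_n)_{n\ge0}$,
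\[
h\sum_{0\le n<t/h}\PP\bigl(a^h(X_n)\ne\check a(X_n)\bigr)\to0 .
\]
Let $\varphi$ be bounded on $\TT^d\times A$. The $\check a(y)$ are independent. Given $(X_n)_{n\ge0}$, the variance of $h\sum_{n<t/h}\varphi(X_n,\check a(X_n))$ is thus at most $Ch^2\sum_{m,n<t/h}\mathbf 1_{X_m=X_n}$. By \eqref{fo:local}, its mean is at most $C\eps$. Hence, in probability,
\begin{equation}\label{fo:lln}
h\sum_{0\le n<t/h}\Bigl[\varphi\bigl(X_n,a^h(X_n)\bigr)-\sum_a\pi_\kappa(X_n)(a)\,\varphi(X_n,a)\Bigr]\to0 .
\end{equation}

\textbf{Step 6: Passing to the greedy chain.} The transition probabilities of $\bar X$ are those of $X$ multiplied by $1+O(\eps)$. Given the past at time $0$, the likelihood ratio of their first $\lceil t/h\rceil$ steps therefore has second moment at most $(1+Ch)^{\lceil t/h\rceil}\le C$. So \eqref{fo:lln} also holds for $\bar X$. For the same reason, the mean time spent by $(\bar X_{\lfloor u/h\rfloor})_{u\le t}$ in $\{|\nabla v|\le r\}$ is at most $C\mu_h(|\nabla v|\le r)^{1/2}$.

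The steps of $\bar X$ have size $O(\eps)$ and conditional mean $O(h)$, so these processes are tight, with continuous limits. By \eqref{fo:crit}, the limits spend no time in $\{\nabla v=0\}$, outside of which $\pi_\kappa$ is continuous. For smooth $\psi$, put $\varphi(y,a)=H_a[\psi](y)-f(y,a)$. Then $\psi(\bar X_n)-h\sum_{m<n}\varphi(\bar X_m,a^h(\bar X_m))$ is a martingale up to $O(\eps)$ for $n\le t/h$. By \eqref{fo:lln}, every limit solves the martingale problem of \eqref{fo:relaxed}. This problem is well posed, since the drift is bounded and $\sigma\sigma^*$ is continuous and nondegenerate \cite{SV}. The convergence of the costs follows from \eqref{fo:lln} with $\varphi=f$, summation by parts, and dominated convergence.
\end{proof}

\section{\textbf{What Is Still Missing when the Volatility is Controlled?}}\label{se:open}

Theorem \ref{th:main} allows a controlled volatility, but Theorem \ref{th:policy} does not. In that case the kernels of two actions differ at order one. The comparison of two entries in a row then involves the second differences of the fluctuations at the neighboring states, and the lattice system no longer splits as in Step 1 of the last proof. The greedy chain and the exploring chain are also no longer comparable through a bounded likelihood ratio. One expects the former to behave like a balanced random walk in a dependent random environment, but we have not identified its limit.

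Our results concern a table on the diffusive grid $\eps=\sqrt h$, a fixed exploration policy, and a polynomially small learning rate. They do not cover function approximation, exploration which depends on the current table, or a learning rate independent of $h$. In the first two cases, the algorithm no longer preserves order. In the third, the noise received by an entry is no longer approximately Gaussian.

\end{document}
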